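# Coverage of random features confidence intervals across the double descent peak

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen and Bellec [2020] turn the input derivatives of a random features network into confidence intervals (CIs) for regression coefficients, and find that the length of these CIs follows a double descent curve. Their guarantee requires a fixed positive ridge penalty, which cuts off the peak of that curve. We ask what happens to the *coverage* as one climbs the peak.

Let the dimension $p$ and the width $d$ be of the order of the sample size $n$, and let the penalty $\lambda\ge0$ depend arbitrarily on $n$. For a non-affine Lipschitz activation $\sigma$ with $\mathbb E\sigma'(Z)\neq0$, where $Z\sim N(0,1)$, we prove three results. (1) The pivot is asymptotically standard normal if and only if $|d-n|+n\sqrt\lambda\to\infty$. (2) In the remaining window it converges to an explicit scale mixture of normals, and without a penalty the CIs undercover at every level. (3) A tuning-free change of the standard error restores coverage uniformly over widths and penalties. If $\mathbb E\sigma'(Z)=0$, the original CIs are valid everywhere.

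## 1 Model, contributions and related works

**The network and its confidence intervals.** Let $X\in\mathbb R^{n\times p}$ have rows $x_i$, let $y\in\mathbb R^n$ be the response, and let $W\in\mathbb R^{d\times p}$ be a random first layer. Put $A=\sigma(XW^\top)$ and $A'=\sigma'(XW^\top)$, entrywise. For a penalty $\lambda>0$, set $t=nd\lambda/p$ and

$$
B=(A^\top A+tI)^{-1}A^\top,\qquad Q=\frac{I-AB}{\operatorname{tr}(I-AB)},\qquad \hat f(x)=\sigma(Wx)^\top By. \tag{1}
$$

Thus $\hat f$ is the network with a ridge-trained second layer. For $\lambda=0$ we define $B$ and $Q$ as their limits when $t\downarrow0$. In particular, $Q\neq0$ even when $\hat f$ interpolates. With $\circ$ the entrywise product, let

$$
\hat\beta=X^\top Qy+\sum_{i=1}^nQ_{ii}\nabla\hat f(x_i)+W^\top(B\circ A'^\top)Qy,\qquad L=|Qy|. \tag{2}
$$

The pivot in Theorems 1 and 2 of Shen and Bellec [2020] is exactly $(\hat\beta_j-\beta_j)/L$. Their CI is $\hat\beta_j\pm z_\alpha L$, where $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

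**Data and asymptotic setting.** The response is linear up to a random perturbation $G$, which may vanish:

$$
y_i=x_i^\top\beta+G(x_i)+\varepsilon_i .
$$

We let $n\to\infty$ with $p/n\to\psi\in(0,\infty)$ and $d/n$ bounded away from $0$ and $\infty$. The penalty $\lambda=\lambda_n\geq0$ is any deterministic sequence.

**Does the coverage survive the peak?** The CIs become long when $d\approx n$ and $\lambda\approx0$. This could be an accurate report of a large estimation error. It could also be that $L$ stops measuring that error. Limits taken at fixed $\lambda>0$ cannot separate these possibilities.

### 1.1 Contributions

**An exact criterion for validity.** The CIs are valid whenever $|d-n|+n\sqrt\lambda$ diverges, however slowly (Theorem 1). This includes the minimum norm interpolator of width $n+\lceil\log\log n\rceil$. Unless $\mathbb E\sigma'(Z)=0$, the condition is also necessary (Corollary 1).

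**The law of the pivot at the peak.** When $|d-n|+n\sqrt\lambda$ stays bounded, we find every limit law of the pivot (Theorem 2). For $\lambda=0$ these laws are explicit functions of independent chi variables, and all of them undercover (Theorem 4). For ReLU with $p/n\to1/3$ and $d=n$, a nominal 95% interval has limiting coverage below 71%.

**A correction valid along the whole curve.** Replacing $L$ by the median of three observable numbers gives valid CIs for all widths and penalties (Theorem 3). In the setting of Theorem 1, it does not change the asymptotic length.

### 1.2 Related literature

**Inference.** The closest work is Shen and Bellec [2020], which treats fixed $\lambda>0$. Our proof of Theorem 1 starts from their Jacobian calculation and the method of Bellec and Zhang [2021, 2023]. We add a normalization and a truncation that work without a penalty. For linear ridge regression, Han and Xu [2023] obtain debiased CIs uniformly in the penalty. They reach zero penalty when the overparametrization ratio is bounded away from one. Ballarin et al. [2026] use random weight networks as sieves for inference on functionals. We know of no earlier result on the coverage of the intervals (2) as $\lambda\to0$.

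**Random matrices.** Mei and Montanari [2022] compute the risk of $\hat f$ at fixed penalty. The anisotropic local laws of Fan et al. [2026] cover random features on spectral domains separated from zero, whereas we need singular values of $A$ of order $n^{-1/2}$. To reach them we borrow the idea of Tao and Vu [2010] of sampling a few columns of an inverse. The pivot also depends on the left and right singular vectors and on their joint position relative to $XW^\top$ and $A'$. Most of our work concerns these vectors. Null vectors of matrices with independent entries were studied by Nguyen and Vu [2018].

Adding rows one at a time while tracking a potential is in the spirit of Srivastava and Vershynin [2013]. Central limit theorems for projections of random features appear in Goldt et al. [2022] and Hu and Lu [2023]. We derive the version we need from Chatterjee [2009].

### 1.3 Notation

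We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The pseudoinverse of $F$ is $F^+$, the $e_i$ are canonical basis vectors, and $\Rightarrow$ is convergence in law. The variable $Z$ is standard normal with distribution function $\Phi$. The positive constants $c,C$ do not depend on $n,p,d,\lambda$. Throughout, $k=|d-n|$.

## 2 Asymptotic law of the pivot and confidence intervals

The following assumptions hold throughout, with $X,W,\varepsilon,G$ independent.

**Assumption 1 (data).** *The entries of $X$ are iid $N(0,1)$, $\varepsilon\sim N(0,\theta_\varepsilon^2I)$ with $\theta_\varepsilon>0$ fixed, and $|\beta|\to\theta_\beta\in(0,\infty)$.*

**Assumption 2 (network).** *The entries of $W$ are iid $N(0,1/p)$. The activation $\sigma$ is Lipschitz and not affine.*

**Assumption 3 (perturbation).** *$G$ is a centered Gaussian process with $C^1$ paths and an orthogonally invariant law. The $n\times n$ matrices*
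$$
\Omega=[\mathbb E_G\,G(x_i)G(x_{i'})],\qquad \Omega'=[\mathbb E_G\nabla G(x_i)^\top\nabla G(x_{i'})]
$$
*satisfy $\mathbb E\|\Omega\|+\mathbb E\|\Omega'\|=O(1)$.*

Assumption 3 covers $G=0$. It also covers the random quadratic model simulated by Shen and Bellec, $G(x)=\theta(x^\top Nx-\operatorname{tr}N)/p$ with $N$ a standard Gaussian matrix. In that model $\Omega'=2\theta^2(p+1)p^{-2}XX^\top$, the largest diagonal entry of $\Omega$ has bounded mean, and the off-diagonal entries have second moment $O(p^{-2})$.

A deterministic sequence of unit vectors $u\in\mathbb R^p$ is *admissible* if $u^\top\beta=o(1/\log n)$. The choice $u=e_j$ is admissible when $|\beta_j|\le(\log n)^{-3/2}$, which excludes only $O(\log^3n)$ coordinates.

### 2.1 Asymptotic normality outside the critical window

**Theorem 1.** *If $|d-n|+n\sqrt\lambda\to\infty$ and $u$ is admissible, then*
$$
u^\top(\hat\beta-\beta)/L\Rightarrow N(0,1).
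$$

### 2.2 The limit law inside the critical window

Put $\gamma_1=\mathbb E\sigma'(Z)$ and $\mu_*^2=\operatorname{Var}\sigma(Z)-\gamma_1^2>0$. Define $\omega\in[0,1\wedge\psi^{-1})$ and $h>0$ as the unique solution of

$$
\gamma_1^2(1-\omega)(1-\psi\omega)=\mu_*^2\psi\omega,\qquad h=(1-\psi\omega)/\mu_*^2. \tag{3}
$$

Note that $\omega=0$ exactly when $\gamma_1=0$.

**Definition 1.** *Fix $\kappa\in\mathbb Z$ and $\ell\ge0$, and put $k=|\kappa|$. Let $N$ be an $m\times(m+k)$ standard Gaussian matrix. By Theorem 1 of Ramírez and Rider [2009], the ordered eigenvalues of $mNN^\top$ converge in finite-dimensional distributions, as $m\to\infty$, to points $0<\Lambda_1<\Lambda_2<\cdots\uparrow\infty$. If $\kappa<0$, adjoin $k$ points $\Lambda_{1-k}=\dots=\Lambda_0=0$. Set*
$$
q_a=\frac{(\Lambda_a+\ell)^{-1}}{\sum_{a'}(\Lambda_{a'}+\ell)^{-1}},\qquad b_a=\frac{\sqrt{\Lambda_a}}{\Lambda_a+\ell}\quad(a\ge1\text{ for }b_a),
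$$
*taking the limit $\ell\downarrow0$ when $\ell=0$. With $\xi_a$ iid standard normal and independent of the points, let*
$$
M_{\kappa,\ell}=\frac{\sum_{a\ge1}b_a^2(1+q_a)^2\xi_a^2}{\sum_aq_a^2\xi_a^2}.
$$

These series converge because $\sum_{a\ge1}\Lambda_a^{-1}<\infty$ almost surely (see §C.2).

**Theorem 2.** *Suppose that $d-n=\kappa$ is fixed and $hn^2\lambda/\psi\to\ell\in[0,\infty)$. Put $\rho=(1-\omega+\omega M_{\kappa,\ell})^{1/2}$. For admissible $u$,*
$$
u^\top(\hat\beta-\beta)/L\Rightarrow\rho Z,
$$
*where $Z$ is independent of $\rho$. The proportion of the $p$ intervals $\hat\beta_j\pm z_\alpha L$ that cover their target converges in law to $2\Phi(z_\alpha/\rho)-1$.*

**Corollary 1.** *For admissible $u$, the pivot $u^\top(\hat\beta-\beta)/L$ converges to $N(0,1)$ if and only if*
$$
\gamma_1=0\qquad\text{or}\qquad|d-n|+n\sqrt\lambda\to\infty.
$$
*In the setting of Theorem 2 with $\gamma_1\ne0$, the limiting coverage is below $1-\alpha$ for all sufficiently small $\alpha$.*

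### 2.3 Confidence intervals for every width and penalty

The proofs show that the correct standard error is always $|\hat\beta-\beta|/\sqrt p$. With high probability $|\beta|\le|y|/\sqrt n$, so the triangle inequality confines this unknown number to an observable interval. We project $L$ onto that interval:

$$
\tilde L=\operatorname{median}\left\{L,\ \frac{|\hat\beta|-|y|/\sqrt n}{\sqrt p},\ \frac{|\hat\beta|+|y|/\sqrt n}{\sqrt p}\right\}. \tag{4}
$$

**Theorem 3.** *For every sequence $(d,\lambda)$ as in §1 and every admissible $u$,*
$$
u^\top(\hat\beta-\beta)/\tilde L\Rightarrow N(0,1).
$$
*Under the condition of Theorem 1, $\tilde L/L\to1$ in probability.*

Since the sequences are arbitrary, the coverage of $u^\top\hat\beta\pm z_\alpha\tilde L$ tends to $1-\alpha$ uniformly over $cn\le d\le Cn$ and $\lambda\ge0$.

## 3 Explicit laws and some observations

Let $\chi_1,\chi_2,\dots$ be independent chi variables with the indicated degrees of freedom.

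**Theorem 4.** *The ridgeless laws are as follows.*

*(i) For $k\ge1$, $M_{-k,0}\overset{d}=k^2/(\chi_k\chi_{k+1})^2$, and $\mathbb EM_{-k,0}^{-1/2}=1$.*

*(ii) For $k\ge0$, with $\pi_a=(\chi_{k+a}\chi_{k+a+1})^{-2}$,*
$$
M_{k,0}\overset d=\frac{\big(2\pi_1+\sum_{a\ge2}\pi_a\big)^2}{\pi_1}+\pi_2,\qquad \mathbb EM_{k,0}^{-1/2}\le\frac{k^2+4k+3}{k^2+4k+6}.
$$

*(iii) If $\gamma_1\ne0$ and $\ell=0$, the limiting coverage in Theorem 2 is strictly below $1-\alpha$ for every $\kappa$ and every $\alpha\in(0,1)$. For $\kappa=0$ it is at most $2\Phi(z_\alpha/\sqrt{1+3\omega})-1$.*

For ReLU, $\gamma_1=1/2$ and $\mu_*^2=1/4-1/(2\pi)$. At $\psi=1/3$, the ratio in Figure 2 of Shen and Bellec, (3) gives $\omega\approx0.855$. The bound in (iii) is then about $0.701$ for $\alpha=0.05$.

The failure is shared across coordinates. One random factor $\rho$ scales all the pivots, so the proportion of covering intervals remains random as $p\to\infty$.

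The activations with $\gamma_1=0$ were singled out by Pennington and Worah [2017] for spectral reasons. Corollary 1 gives them a statistical characterization: they are exactly the activations whose uncorrected CIs are valid along the entire double descent curve.

**Conclusion.** The intervals (2) can fail only within a bounded number of neurons of the interpolation threshold, with penalties of order at most $n^{-2}$. The correction (4) removes this failure. Our proofs use rotational invariance. They do not cover the deterministic weights, intercept and non-Gaussian perturbations that Shen and Bellec allow at fixed penalty, where their exceptional set is also smaller by a factor $\log^2n$. We leave open whether undercoverage holds at every level when $\ell>0$.

## References

- G. Ballarin, L. Gonon, L. Grigoryeva (2026). Statistical inference with ill-conditioned random weight neural network sieves. arXiv:2611.26410.
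- P. C. Bellec, C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*
- P. C. Bellec, C.-H. Zhang (2023). Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.*
- S. Chatterjee (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields.*
- I. Dumitriu, A. Edelman (2002). Matrix models for beta ensembles. *J. Math. Phys.*
- Z. Fan, R. Ma, E. Paquette, Z. Wang (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
- S. Goldt, B. Loureiro, G. Reeves, F. Krzakala, M. Mézard, L. Zdeborová (2022). The Gaussian equivalence of generative models for learning with shallow neural networks. *MSML.*
- Q. Han, X. Xu (2023). The distribution of ridgeless least squares interpolators. arXiv:2307.02044.
- H. Hu, Y. M. Lu (2023). Universality laws for high-dimensional learning with random features. *IEEE Trans. Inform. Theory.*
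- S. Mei, A. Montanari (2022). The generalization error of random features regression: precise asymptotics and the double descent curve. *Comm. Pure Appl. Math.*
- H. H. Nguyen, V. H. Vu (2018). Normal vector of a random hyperplane. *Int. Math. Res. Not.*
- J. Pennington, P. Worah (2017). Nonlinear random matrix theory for deep learning. *NeurIPS.*
- J. A. Ramírez, B. Rider (2009). Diffusion at the random matrix hard edge. *Comm. Math. Phys.*
- Y. Shen, P. C. Bellec (2020). Asymptotic normality and confidence intervals for derivatives of 2-layers neural network in the random features model. *NeurIPS.*
- N. Srivastava, R. Vershynin (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*
- T. Tao, V. Vu (2010). Random matrices: the distribution of the smallest singular values. *Geom. Funct. Anal.*

---

# Supplementary material

## Appendix A. Outline of the proof of the main results

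Write $T=(\hat\beta-\beta)/L$ and $\rho_n=|T|/\sqrt p$. Rotational invariance makes $u^\top T$ approximately $\rho_n$ times an independent standard normal, so the task is to find the limit of $\rho_n$.

Outside the window, $\|B\|_F^2=o_P(n)$, and Stein's formula yields $\rho_n\to1$ (Proposition B.6). Inside the window, $B/\sqrt n$ and $Q$ are close to matrices of bounded rank, and we compute $\rho_n$ from a few singular vectors (Propositions B.5 and B.7). Both arguments rest on Proposition B.2, which follows the kernel of the feature matrix as rows are added.

## Appendix B. Supporting propositions

### B.1 Notation and tools

Let $g$ be a standard Gaussian vector. Besides Gaussian concentration, the Gaussian Poincaré inequality and the Marchenko–Pastur law, we use two results.

*Second order Stein formula* [Bellec and Zhang, 2021, Theorem 2.1]. If a vector field $r$ and its weak Jacobian are square integrable for the Gaussian measure, then
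$$
\mathbb E(g^\top r-\operatorname{div}r)^2=\mathbb E|r|^2+\mathbb E\operatorname{tr}[(\nabla r)^2].
$$

*Second order Poincaré inequality* [Chatterjee, 2009, Theorem 2.2]. Let $F\in C^2$, and let $F(g)$ have finite fourth moment and variance $s^2>0$. Its total variation distance to the normal law with the same mean and variance is at most $2\sqrt5\,s^{-2}(\mathbb E|\nabla F|^4\,\mathbb E\|\nabla^2F\|^4)^{1/4}$.

**Rotations.** For orthogonal $O$, replacing $(X,W,G,\beta)$ by $(XO^\top,WO^\top,G(O^\top\cdot),O\beta)$ preserves $A,A',y,L$ and sends $\hat\beta$ to $O\hat\beta$. To compute the law of an invariant quantity, we may therefore replace $(u,\beta)$ by $(Ou,O\beta)$, with $O$ an independent Haar matrix. We call this *randomizing*.

After randomizing, and conditionally on $(X,W)$, the response is centered with covariance
$$
\Xi=\theta_\varepsilon^2I+|\beta|^2XX^\top/p+\Omega,\qquad\mathbb E\|\Xi\|=O(1).
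$$
Under the same conditioning, every matrix $F=F(X,W)$ of the appropriate size satisfies
$$
\mathbb E|Fy|^4\le C\|\Xi\|^2\|F\|_F^4,\qquad\mathbb E|Fu|^4\le C\|F\|_F^4/p^2. \tag{5}
$$

**Rows and columns.** Let $\Theta\in\mathbb R^{D\times p}$ have iid $N(0,1/p)$ entries, with $D\asymp n$, and let $g_1,g_2,\dots$ be iid $N(0,I_p)$. Put $\phi(g)=\sigma(\Theta g)$ and $\Sigma=\mathbb E_g\phi\phi^\top$. Let $\Psi_m$ be the $(D-m)\times D$ matrix with rows $\phi(g_1),\dots,\phi(g_{D-m})$.

The rows of $A$ have this form with $\Theta=W$. The columns have it with $\Theta=X/\sqrt p$.

### B.2 Kernels and singular vectors of the feature matrix

Call $\Theta$ *regular* if $\|\Theta\|\le C$ and $\Sigma\succeq cI$.

**Proposition B.1.** *For suitable $c,C$, the matrix $\Theta$ is regular with probability $1-O(n^{-10})$. If $D/n\to1$, then in probability*
$$
D^{-1}\operatorname{tr}\Sigma^{-1}\to h,\qquad D^{-1}\operatorname{tr}(\Sigma^{-1}\Theta\Theta^\top)\to h(1-\omega).
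$$

For regular $\Theta$, put $z_i=\Sigma^{-1/2}\phi(g_i)$. Define orthogonal projections by $P_D=I$ and $P_{a-1}=P_a-\hat z\hat z^\top$, where $\hat z$ is the unit vector along $P_az_{D-a+1}$. If that vector vanishes, choose measurably any unit $\hat z$ in the range of $P_a$. Then $P_m$ has rank $m$ and annihilates $z_1,\dots,z_{D-m}$. On the event
$$
\mathcal E_m=\{|P_az_{D-a+1}|^2\ge a/2\text{ for all }a>m\},
$$
the matrix $\Psi_m$ has full row rank.

**Proposition B.2.** *Conditionally on a regular $\Theta$, for $1\le m\le D$:*

*(i) $\mathbb P(\mathcal E_m^c)\le Ce^{-cm}$.*

*(ii) $\mathbb E[\|\Psi_m^+\|_F^2\,1_{\mathcal E_m}]\le CD/m$.*

*(iii) For every fixed symmetric $F$, $\ \mathbb E\big\|P_mFP_m-\frac{\operatorname{tr}F}{D}P_m\big\|_F^2\le Cm^2\|F\|_F^2/D^2$.*

Let $s_1\le\dots\le s_{n\wedge d}$ be the singular values of $A$. Put $S=\sum_{a\geq1}(s_a^2+t)^{-1}\in(0,\infty]$, so that $\|B\|_F^2\le S$.

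**Proposition B.3.** *(i) For $0\le m\le n\wedge d$ with $k+m\ge1$, and $K>0$,*
$$
\mathbb P\Big(\sum_{a>m}s_a^{-2}>\frac{Kn}{k+m}\Big)\le C\big(K^{-1}+e^{-c(k+m)}+n^{-10}\big).
$$

*(ii) If $k+n\sqrt\lambda\to\infty$, then $S=o_P(n)$.*

*(iii) For each $K>0$, $\ \mathbb E[\|B\|_*^2\,1_{S\le Kn}]\le C_K\,n\log^2n$.*

**Proposition B.4.** *Let $D/n\to1$ and fix $m\ge0$. Then $\Psi_m$ has full row rank with probability tending to one. For $m\ge1$ there is a matrix $V\in\mathbb R^{D\times m}$, determined by $\Theta,g_1,\dots,g_{D-m}$, with $V^\top V=I$, $\Psi_mV=0$ and the following properties.*

*(i) $\sum_l|V^\top e_l|^4=O_P(1/n)$.*

*(ii) If $F=F(\Theta)$ is symmetric and $\|F\|=O_P(1)$, then $V^\top FV=\bar FI+o_P(1)$, where $\bar F=\operatorname{tr}(\Sigma^{-1}F)/\operatorname{tr}\Sigma^{-1}$.*

*(iii) For an independent $g$, the conditional law of $(V^\top\phi(g),V^\top\Theta g)$ converges weakly, in probability, to that of $(h^{-1/2}\xi,\ c_1\xi+c_2\xi')$. Here $\xi,\xi'$ are independent $N(0,I_m)$ vectors and $c_1,c_2$ are real constants.*

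For fixed $d-n$, choose singular vectors with $Av_a=s_au_a$ and $A^\top u_a=s_av_a$. Complete the basis on the longer side with $k$ null vectors, indexed by $a=1-k,\dots,0$, and put $s_a=0$ for these indices.

A sequence of random unit vectors is *flat* if, for every $\epsilon>0$, there is a $K$ with the following property. For large $n$, with probability at least $1-\epsilon$, the vector is within Euclidean distance $\epsilon$ of some $v$ with $|v|\le1$ and $\|v\|_4\le Kn^{-1/4}$.

**Proposition B.5.** *Let $d-n$ be fixed. The following hold for any fixed finite set of indices.*

*(i) $(nhs_a^2)_{a\geq1}\Rightarrow(\Lambda_a)_{a\ge1}$.*

*(ii) The vectors $u_a$ and $v_a$ are flat.*

*(iii) With $\Theta=X/\sqrt p$ and $F$ as in Proposition B.4(ii), $u_a^\top Fu_{a'}=\bar F\,1_{a=a'}+o_P(1)$.*

*(iv) The Gram matrix of the combined family $(X^\top u_a/\sqrt p)_a$, $(W^\top v_a)_a$ tends to $(1-\omega)I$ in probability.*

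### B.3 The pivot in the two regimes

**Proposition B.6.** *If $k+n\sqrt\lambda\to\infty$, then for every deterministic unit $u$ there is a standard normal $Z_n$ such that*
$$
u^\top T=Z_n+o_P(1)+O_P(|u^\top\beta|\log n).
$$

**Proposition B.7.** *In the setting of Theorem 2, $\rho_n\Rightarrow\rho$, $\ 1/L=O_P(1)$ and $\beta^\top T=O_P(\log n)$.*

## Appendix C. Proofs

### C.1 Proofs of Theorems 1, 2, 3 and Corollary 1

Theorem 1 is immediate from Proposition B.6.

Put $\bar\beta=\beta/|\beta|$ and $P=I-\bar\beta\bar\beta^\top$. The law of $T$ is invariant under orthogonal maps fixing $\beta$. On an enlarged probability space we can therefore write
$$
T=(\bar\beta^\top T)\bar\beta+|PT|\,Pg/|Pg|,
$$
with $g\sim N(0,I_p)$ independent of $(\bar\beta^\top T,|PT|)$. In both regimes $\bar\beta^\top T=O_P(\log n)$, by Propositions B.6 and B.7. Hence $\rho_n':=|PT|/\sqrt p=\rho_n+o_P(1)$.

Outside the window, Theorem 1 with $u\perp\beta$ gives $\rho_n'u^\top g\Rightarrow N(0,1)$. Taking characteristic functions, $\mathbb Ee^{-s\rho_n'^2}\to e^{-s}$ for all $s\ge0$. Thus $\rho_n\to1$ in probability. In both regimes $\rho_n$ is now tight, and
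$$
T=(\rho_n+o_P(1))\,g+O_P(\log n)\,\beta, \tag{6}
$$
where both error factors are scalars. For admissible $u$ this gives $u^\top T=\rho_nu^\top g+o_P(1)$.

The first claim of Theorem 2 follows from Proposition B.7. The second follows from (6) and the Glivenko–Cantelli theorem, because the last term of (6) is uniformly $o_P(1)$ outside $O(\log^3n)$ coordinates.

Every sequence $(d,\lambda)$ has a subsequence in the setting of Theorem 1 or Theorem 2, so it suffices to prove Theorem 3 in these two cases. The cross terms in $|y|^2/n$ are $O_P(n^{-1/2})$. Thus $|y|^2/n$ is tight and at least $|\beta|^2+\theta_\varepsilon^2-o_P(1)$. With probability tending to one, $L_*=|\hat\beta-\beta|/\sqrt p=\rho_nL$ therefore lies between the last two numbers in (4), and then
$$
|\tilde L-L_*|\le\min\{|L-L_*|,\ 2|y|/\sqrt{np}\}.
$$
Outside the window the first bound is $o_P(L_*)$. Inside it the second is, since $1/L_*=O_P(1)$. So $\tilde L/(\rho_nL)\to1$ in probability, and (6) proves Theorem 3.

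For Corollary 1, sufficiency follows by the same subsequence argument. For necessity, we show that $M_{\kappa,\ell}$ is unbounded. Fix $a\geq1$ and all variables except $\xi_a$. As $|\xi_a|\to\infty$,
$$
M_{\kappa,\ell}\to b_a^2(1+q_a)^2/q_a^2\ \ge\ \Lambda_a/(\Lambda_1+\ell)^2,
$$
where the limit is infinite if $q_a=0$. The right side diverges with $a$. If $\gamma_1\neq0$, we deduce that $\mathbb P(\rho>2)>0$, and for large $z$
$$
\mathbb P(\rho|Z|>z)\ge\mathbb P(\rho>2)\,\mathbb P(|Z|>z/2)>\mathbb P(|Z|>z).
$$
This proves the remaining claims. ∎

### C.2 Proof of Theorem 4

We use a recursion of the kind behind the bidiagonal Wishart models [Dumitriu and Edelman, 2002]. Let $K=NN^\top$, with $N$ as in Definition 1. Delete $j$ rows of $N$, where $k+j\ge2$. Interlacing and the mean of an inverse Wishart matrix give
$$
\mathbb E\sum_{a>j}(ms_a(N)^2)^{-1}\le(k+j-1)^{-1}. \tag{7}
$$
Hence $((ms_a(N)^2)^{-1})_a\Rightarrow(\Lambda_a^{-1})_{a\geq1}$ in $\ell_1$.

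Put $\mathcal T=\sum_{a\ge1}\Lambda_a^{-1}$ and $Y_i=\sum_{a\ge1}\xi_a^2\Lambda_a^{-i}$. By rotational invariance, these are the joint limits in law of $\operatorname{tr}K^{-1}/m$ and $m^{1-i}e_1^\top K^{-i}e_1$. Definition 1 gives
$$
M_{-k,0}=\frac{k^2Y_1}{\sum_{a\le0}\xi_a^2},\qquad M_{k,0}=\frac{\mathcal T^2Y_1+2\mathcal TY_2+Y_3}{Y_2}. \tag{8}
$$

Let $K_1$ be $K$ without its first row and column. Regressing the first row of $N$ on the others gives
$$
K^{-1}=\chi_{k+1}^{-2}\,ww^\top+(0\oplus K_1^{-1}),\qquad w=(1,-K_1^{-1/2}\xi),
$$
with $\chi_{k+1}$, $K_1$ and $\xi\sim N(0,I_{m-1})$ independent. Put $s=\chi_{k+1}^{-2}$ and let $m\to\infty$. We obtain
$$
(Y_1,Y_2,Y_3,\mathcal T)\overset d=(s,\ s^2Y_1',\ s^3Y_1'^2+s^2Y_2',\ sY_1'+\mathcal T'),
$$
where the primed variables correspond to $k+1$ and are independent of $s$. Now iterate. The remainder in $\mathcal T$ after $j$ steps has mean at most $(k+j-1)^{-1}$, by (7) and Fatou's lemma. Therefore
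$$
(Y_1,Y_2,Y_3,\mathcal T)\overset d=\Big(s,\ s\pi_1,\ s\pi_1(\pi_1+\pi_2),\ \sum_{a\ge1}\pi_a\Big).
$$
Substitution in (8) gives both laws.

The moments of chi variables satisfy $\mathbb E\chi_a\chi_{a+1}=a$ and, for $a\geq2$, $\mathbb E\chi_a^{-1}=\mathbb E\chi_a/(a-1)$. The first identity completes (i).

For (ii), put $H_1=1/(2\sqrt{\pi_1})$ and $H_a=\sqrt{\pi_1}/\pi_a$ for $a\ge2$. For nonnegative weights $w_a$ summing to one, Cauchy–Schwarz gives
$$
M_{k,0}^{-1/2}\le\Big(\sum_aH_a^{-1}\Big)^{-1}\le\sum_aw_a^2H_a.
$$
We have $\mathbb EH_1=(k+1)/2$, which settles $k=0$ with $w_1=1$. For $k\ge1$,
$$
\mathbb EH_2=\frac{(k+1)(k+3)}k,\qquad\mathbb EH_a=\frac{(k+a)(k+a+1)}k\quad(a\ge3).
$$
Choosing $w_a\propto1/\mathbb EH_a$ bounds $\mathbb EM_{k,0}^{-1/2}$ by the reciprocal of
$$
\frac2{k+1}+\frac k{(k+1)(k+3)}+\frac k{k+3}=\frac{k^2+4k+6}{k^2+4k+3}.
$$

Finally, the limiting coverage is $\mathbb EF(M_{\kappa,0}^{-1/2})$, where
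$$
F(s)=2\Phi\Big(z_\alpha s\big/\sqrt{(1-\omega)s^2+\omega}\Big)-1.
$$
For $\omega>0$, this function is increasing and strictly concave on $(0,\infty)$, and $F(1)=1-\alpha$. The variable $M_{\kappa,0}$ is not constant, so Jensen's inequality proves (iii). The bound for $\kappa=0$ is $F(1/2)$. ∎

### C.3 Proof of Proposition B.1

Let $\theta_l$ be the rows of $\Theta$ and $\varrho_{ll'}$ their cosines. With probability $1-O(n^{-10})$,
$$
\|\Theta\|\le C,\qquad\max_l\big||\theta_l|-1\big|\le p^{-2/5},\qquad\max_{l\ne l'}|\varrho_{ll'}|\le p^{-2/5}.
$$
Work on this event. Let $a_j(s)$ be the orthonormal Hermite coefficients of $\sigma(s\,\cdot)$. The map $s\mapsto(a_j(s))_j\in\ell_2$ is Lipschitz, and
$$
\Sigma_{ll'}=\sum_{j\ge0}a_j(|\theta_l|)\,a_j(|\theta_{l'}|)\,\varrho_{ll'}^j.
$$
Each degree contributes a positive semidefinite matrix. The degrees $j\ge3$ together have off-diagonal entries $O(p^{-6/5})$, so their sum is $\sum_{j\ge3}a_j(1)^2I+o(1)$ in operator norm. This constant is positive, because a non-affine Lipschitz function is not a polynomial. Regularity follows.

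Degree zero has rank at most one. Degree one is $\gamma_1^2\Theta\Theta^\top+o(1)$ in operator norm. Degree two differs from $a_2(1)^2I$ by $o(\sqrt D)$ in Frobenius norm. So $\Sigma$ differs from $\Sigma_0=\gamma_1^2\Theta\Theta^\top+\mu_*^2I$ by a matrix of rank at most one plus a matrix of Frobenius norm $o(\sqrt D)$. Both inverses are bounded, so the resolvent identity gives $\|\Sigma^{-1}-\Sigma_0^{-1}\|_*=o(D)$.

By the Marchenko–Pastur law, the two normalized traces for $\Sigma_0$ have positive limits $h_0,h_1$ with
$$
h_1=\frac{h_0}{1+\gamma_1^2h_0/\psi},\qquad\gamma_1^2h_1+\mu_*^2h_0=1.
$$
Setting $\omega=1-h_1/h_0$ and $h=h_0$ turns these equations into (3). ∎

### C.4 Proof of Proposition B.2

Condition on the steps that determine $P_a$. Let $z=z_{D-a+1}$ and $\delta=|P_az|$. The vector $z$ is a $C$-Lipschitz function of a Gaussian vector, and $\mathbb Ezz^\top=I$. For symmetric $F$, the Poincaré inequality gives
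$$
\operatorname{Var}(z^\top Fz)\le C\,\mathbb E|Fz|^2=C\|F\|_F^2. \tag{9}
$$
In particular, $\mathbb E\delta^2=a$ and $\operatorname{Var}\delta^2\le Ca$. Concentration of the Lipschitz function $\delta$ gives $\mathbb P(\delta^2<a/2)\le Ce^{-ca}$. Summing over $a>m$ proves (i).

For (ii), put $Y_a=\Psi_a\Sigma^{-1/2}$. On $\mathcal E_{a-1}$, block inversion gives
$$
\|Y_{a-1}^+\|_F^2=\|Y_a^+\|_F^2+\frac{1+|Y_a^{+\top}z|^2}{\delta^2},\qquad\text{and}\qquad\frac1{\delta^2}\le\frac1a+\frac{2|\delta^2-a|}{a^2}.
$$
The numerator has conditional mean $1+\|Y_a^+\|_F^2$. By (9), its conditional $L^2$ norm is at most $C$ times that mean. Hence $\mathbb E[(1+\|Y_a^+\|_F^2)1_{\mathcal E_a}]$ grows by a factor at most $1+a^{-1}+Ca^{-3/2}$ when $a$ decreases by one. It equals one at $a=D$, so it is at most $CD/m$ at $a=m$. The matrix $\Sigma^{-1/2}Y_m^+$ is a right inverse of $\Psi_m$, and $\Psi_m^+$ is the right inverse of least Frobenius norm. This proves (ii).

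For (iii), put $\nu(F)=(\operatorname{tr}F)^2+\|F\|_F^2$. Let $H=P_aHP_a$ be symmetric. Splitting on $\{\delta^2\ge a/2\}$ and using (9),
$$
\mathbb E(\hat z^\top H\hat z)^2\le4a^{-2}\mathbb E(z^\top Hz)^2+Ce^{-ca}\|H\|^2\le Ca^{-2}\nu(H). \tag{10}
$$
We also have $\hat z^\top H\hat z-z^\top Hz/a=(1-\delta^2/a)\,\hat z^\top H\hat z$. Cauchy–Schwarz then gives
$$
\big|\mathbb E\,\hat z^\top H\hat z-a^{-1}\operatorname{tr}H\big|\le Ca^{-3/2}\nu(H)^{1/2}. \tag{11}
$$

Let $F_a=P_aFP_a$ and $H=(\operatorname{tr}F_a)F_a+F_a^2$. Expanding $F_{a-1}=(I-\hat z\hat z^\top)F_a(I-\hat z\hat z^\top)$ yields
$$
\nu(F_{a-1})=\nu(F_a)-2\hat z^\top H\hat z+2(\hat z^\top F_a\hat z)^2.
$$
Here $\operatorname{tr}H=\nu(F_a)$ and $\nu(H)\le C\nu(F_a)^2$. By (10) and (11),
$$
\mathbb E\nu(F_{a-1})\le(1-2a^{-1}+Ca^{-3/2})\,\mathbb E\nu(F_a).
$$
Multiplying over $m<a\le D$ gives $\mathbb E\nu(F_m)\le C(m/D)^2\nu(F)$. Apply this to the traceless part of $F$. ∎

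### C.5 Proof of Proposition B.3

Transpose $A$ if necessary, so that $A=\Psi_k$ with $D=n\vee d$. Interlacing gives $\sum_{a>m}s_a^{-2}\le\|\Psi_{k+m}^+\|_F^2$ on $\mathcal E_{k+m}$. Propositions B.1 and B.2 and Markov's inequality give (i).

For (ii), pass to a subsequence along which $k\to\infty$ or $nt\to\infty$. In the first case use (i) with $m=0$. In the second use $S\le m/t+\sum_{a>m}s_a^{-2}$ with $m=\min(\lfloor\sqrt{nt}\rfloor,n,d)$.

For (iii), take $m_0=\lceil C\log n\rceil$ with $C$ large. The event $\mathcal E=\{\Theta\text{ regular}\}\cap\mathcal E_{k+m_0}$ has probability $1-O(n^{-10})$. The singular value of $B$ associated with $s_a$ is at most $1/s_a$, so
$$
\|B\|_*\le\sqrt{m_0S}+\sum_{m=2^im_0<n\wedge d}\Big(m\sum_{a>m}s_a^{-2}\Big)^{1/2}.
$$
On $\mathcal E$, each of the $O(\log n)$ terms of the sum has $L^2$ norm at most $C\sqrt n$, by Proposition B.2(ii). Off $\mathcal E$, use $\|B\|_*^2\le nS\le Kn^2$. ∎

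### C.6 Proof of Proposition B.4

We may assume that $\Theta$ is regular. Let $V_0$ be an orthonormal basis of the range of $P_m$. Put $V_1=\Sigma^{-1/2}V_0$ and $V=V_1(V_1^\top V_1)^{-1/2}$. Proposition B.2(iii) gives
$$
V_1^\top FV_1=D^{-1}\operatorname{tr}(\Sigma^{-1}F)\,I+O_P(D^{-1/2}).
$$
In particular $V_1^\top V_1\to hI$. This proves (ii), and shows that $V^\top\Sigma V\to h^{-1}I$ and $V^\top\Theta\Theta^\top V\to(1-\omega)I$ in probability.

Applied to $F=bb^\top$, Proposition B.2(iii) gives $\mathbb E|V_0^\top b|^4\le C_m|b|^4/D^2$. The choice $b=\Sigma^{-1/2}e_l$ proves (i). The choice $b=\Sigma^{-1/2}\mathbb E_g\phi$, which has norm at most one, shows that $V^\top\mathbb E_g\phi\to0$.

For (iii), we may pass to subsequences and treat $(\Theta,V)$ as deterministic, with the above limits and with $\max_l||\theta_l|-1|\to0$. Gaussian integration by parts gives $\mathbb E[\phi g^\top]=\operatorname{diag}(\mathbb E\sigma'(\theta_l^\top g))\,\Theta$. The cross covariance in (iii) therefore tends to $\gamma_1(1-\omega)I$. All limiting covariance blocks are thus scalar, and it remains to prove normality.

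A fixed linear combination of the coordinates has the form $v^\top\sigma(\Theta g)+b^\top g$, with $|v|,|b|\le C$ and, by (i), $\|v\|_\infty\to0$. Replace $\sigma$ by a mollification $\sigma_\eta$. By the Poincaré inequality, the variance of the change is at most
$$
C\max_l\mathbb E(\sigma'-\sigma_\eta')^2(\theta_l^\top g).
$$
By dominated convergence, this tends to zero with $\eta$, uniformly in large $n$. The mollified function has bounded gradient, and its Hessian has norm at most $C_\eta\|v\|_\infty\to0$. The second order Poincaré inequality shows that it is asymptotically normal; along subsequences where its variance vanishes, this is trivial. Letting $\eta\to0$ proves (iii).

Finally, $\Psi_m$ has full row rank if $P_az_{D-a+1}\ne0$ for all $a>m$. For each fixed $a\geq1$ this holds with probability tending to one, by (iii). Proposition B.2(i) handles all $a>m'$ with error $Ce^{-cm'}$, and $m'$ is arbitrary. ∎

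### C.7 Proof of Proposition B.5

We prove (iii) for both left and right singular vectors. The statement is then symmetric under $(X,W)\mapsto(\sqrt p\,W,X/\sqrt p)$, so we may assume $n\le d$. We work on the full rank events of Proposition B.4.

Call a quantity indexed by $n$ and $m$ *negligible* if $\lim_{m\to\infty}\limsup_n\mathbb P(|\cdot|>\epsilon)=0$ for every $\epsilon>0$. Let $A_{\rm r}$ consist of the first $n-m$ rows of $A$, and $A_{\rm c}$ of its first $n-m$ columns. Proposition B.4 provides bases $V\in\mathbb R^{d\times(m+k)}$ of $\ker A_{\rm r}$ and $U\in\mathbb R^{n\times m}$ of $\ker A_{\rm c}^\top$. By Proposition B.2,
$$
\|A_{\rm r}^+\|_F^2/n\quad\text{and}\quad\|A_{\rm c}^+\|_F^2/n\quad\text{are negligible.} \tag{12}
$$

**Step 1: a sampling principle.** Let $Y_1,\dots,Y_n$ be exchangeable elements of a Euclidean space. Suppose that, for every $\epsilon>0$,
$$
\lim_{K\to\infty}\limsup_n\mathbb P\Big(\frac1n\sum_i|Y_i|1_{|Y_i|>K}>\epsilon\Big)=0. \tag{13}
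$$
Then the difference between their average and the average of the last $m$ of them is negligible. Indeed, by exchangeability we may use a uniformly random $m$-subset instead. Conditionally on the $Y_i$, the expected norm of the difference is then at most $K/\sqrt m+\frac2n\sum_i|Y_i|1_{|Y_i|>K}$.

**Step 2: the columns of $A^+$.** Put $\alpha_i=A^+e_i$. We verify (13) for $Y_i=\alpha_i\alpha_i^\top$.

The norm $|\alpha_n|$ is the reciprocal of the distance from the last row of $A$ to the span of the others. It is tight by Proposition B.4(iii). By exchangeability, the proportion of indices with $|\alpha_i|>K$ is small in probability when $K$ is large.

Write $\alpha_i=\alpha_i'+\alpha_i''$, with $\alpha_i'=A^+UU^\top e_i$. Since $I-UU^\top=A_{\rm c}A_{\rm c}^+$ and $\|A^+A_{\rm c}\|\le1$,
$$
\sum_i|\alpha_i''|^2\le\|A_{\rm c}^+\|_F^2.
$$
Given $\epsilon>0$, use (12) to fix $m$ such that this is at most $\epsilon n$ with probability at least $1-\epsilon$, for large $n$. Put $\mu=n^{-1}\sum_i|\alpha_i'|^2=\|A^+U\|_F^2/n$ and $\Upsilon=n\sum_i|U^\top e_i|^4=O_P(1)$. Then
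$$
n^{-1}\sum_i|\alpha_i'|^4\le\mu^2\Upsilon.
$$
Let $f_K$ be the proportion of indices with $|\alpha_i'|>K$. Cauchy–Schwarz gives $\mu\le K^2+\mu\sqrt{\Upsilon f_K}$. Moreover,
$$
f_K\le n^{-1}\#\{i:|\alpha_i|>K/2\}+4\|A_{\rm c}^+\|_F^2/(nK^2).
$$
For some large $K_0$, we therefore have $\Upsilon f_{K_0}\le1/4$, and so $\mu\le2K_0^2$, with probability at least $1-2\epsilon$ for large $n$. Condition (13) now follows from
$$
|\alpha_i|^21_{|\alpha_i|>K}\le4|\alpha_i''|^2+16|\alpha_i'|^4/K^2.
$$

**Step 3: claims (i)–(iii).** Let $\Gamma$ consist of the last $m$ rows of $AV$. Since $\alpha_i$ is the minimum norm solution of $A\alpha=e_i$, the last $m$ columns of $A^+$ form the matrix $V\Gamma^+$. By Steps 1 and 2,
$$
\big\|n^{-1}A^+A^{+\top}-m^{-1}V\Gamma^+\Gamma^{+\top}V^\top\big\|_F
$$
is negligible. By Proposition B.4(iii), $\Gamma\Rightarrow h^{-1/2}N$, with $N$ standard Gaussian of size $m\times(m+k)$. Weyl's inequality and Definition 1 give (i).

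In particular $s_a=O_P(n^{-1/2})$. By (12), both
$$
|(I-VV^\top)v_a|\le\|A_{\rm r}^+\|s_a\qquad\text{and}\qquad|(I-UU^\top)u_a|\le\|A_{\rm c}^+\|s_a \tag{14}
$$
are negligible. Proposition B.4(i)–(ii) now gives (ii), (iii) and the two diagonal blocks in (iv).

**Step 4: the mixed block in (iv).** Fix $m_0\geq1$, and let $\Pi$ project onto the kernel of the first $n-m_0$ rows of $A$. We claim that
$$
\|A^+XW^\top\Pi\|_F=o_P(n). \tag{15}
$$
Granting this, $u_a^\top XW^\top\Pi v_{a'}=s_av_a^\top A^+XW^\top\Pi v_{a'}=o_P(\sqrt n)$. Since $\|XW^\top\|=O_P(\sqrt n)$, (14) lets us remove $\Pi$ by sending $m_0\to\infty$. This gives (iv).

The matrix in (15) is $\sum_iY_i$, where $Y_i=\alpha_i\eta_i^\top$ and $\eta_i=\Pi Wx_i$. We have
$$
\sum_i|\eta_i|^2\le(k+m_0)\|WX^\top\|^2=O_P(n).
$$
The last $m_0$ terms are therefore $O_P(\sqrt n)$. The other terms are exchangeable. They satisfy (13) by Step 2, Cauchy–Schwarz and the inequality
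$$
|Y_i|1_{|Y_i|>K^3}\le|\alpha_i||\eta_i|1_{|\alpha_i|>K}+|\eta_i|^2/K.
$$
By Step 1, it suffices to show that the average of $Y_i$ over $n-m_0-m<i\le n-m_0$ is negligible.

Now take $V$ to be the kernel basis of the first $n-m_0-m$ rows. Let $\Gamma$ and $\Gamma'$ consist of the last $m+m_0$ rows of $AV$ and $XW^\top V$. Let $J$ project $\mathbb R^{m+m_0}$ onto its first $m$ coordinates, and let $\Pi_0$ project onto $\ker(J\Gamma)$. Then $\Pi=V\Pi_0V^\top$, and the average has norm
$$
m^{-1}\|\Gamma^+J\Gamma'\Pi_0\|_F.
$$
By Proposition B.4(iii), $(\Gamma,\Gamma')\Rightarrow(h^{-1/2}N,\ c_1N+c_2N')$, with $N,N'$ independent standard Gaussian matrices. In the limit $JN\Pi_0=0$, so the term with $c_1$ disappears. Conditionally on $N$, the second moment of the limiting norm is at most
$$
hc_2^2(k+m_0)\,\|N^+\|_F^2/m^2.
$$
For every fixed $a$ we have $\|N^+\|_F^2\le a\,s_1(N)^{-2}+(m+m_0)\,s_a(N)^{-2}$. Since $\Lambda_a\uparrow\infty$, it follows that $\|N^+\|_F^2=o_P(m^2)$ as $m\to\infty$. This proves (15). ∎

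### C.8 Proof of Proposition B.6

We condition on the rotation invariant event $\|W\|\le C$, whose probability tends to one. By Proposition B.3(ii), there is a deterministic $\bar S$ with $1\le\bar S=o(n)$ and $\mathbb P(S\le\bar S)\to1$.

**Step 1: a truncated residual.** Put $R=(AA^\top+tI)^{-1}$, except when $t=0$ and $d<n$, where we put $R=I-AA^+$. On $\{S<\infty\}$ we have $Q=R/\operatorname{tr}R$ and, in all cases,
$$
\mathrm dR=-R\,\mathrm dA\,B-B^\top\mathrm dA^\top R.
$$
It follows that $\mathrm d\|R\|_F^2=-4\operatorname{tr}(BR^2\,\mathrm dA)$, so $\|\nabla_A\log\|R\|_F\|_F\le2\sqrt S$. Direct differentiation also gives $\|\nabla_AS\|_F\le2S^{3/2}$.

Take a smooth cutoff $\eta$, equal to one on $[0,1]$ and zero on $[2,\infty]$. Define
$$
\bar R=R/\|R\|_F,\qquad r=\eta(S/\bar S)\,\bar Ry.
$$
Because of the cutoff, $r$ is a smooth function of $(A,y)$, also when $t=0$. It is therefore locally Lipschitz in $X$. The map $X\mapsto A$ is $C$-Lipschitz in Frobenius norm. So the gradient in $X$ of $\eta(S/\bar S)/\|R\|_F$ has the form $\Gamma/\|R\|_F$, with $\|\Gamma\|_F^2\le CS$.

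Let $z=Xu$. We differentiate in $z$ with $X(I-uu^\top),W,\varepsilon,G$ held fixed. With $D_i=\operatorname{diag}(\sigma'(Wx_i))$,
$$
\partial_{z_i}(Ry)=Re_i\,u^\top\big(\beta+\nabla G(x_i)-W^\top D_iBy\big)-(Ry)_i\,B^\top D_iWu. \tag{16}
$$
The scalar factor in $r$ contributes the further term $\bar Ry\,(\Gamma u)^\top$ to $\nabla r$. Comparison with (2) shows that, on $\{S\le\bar S\}$,
$$
z^\top r-\operatorname{div}r=|r|\,u^\top T-\sum_i\bar R_{ii}\,u^\top\nabla G(x_i)-(\Gamma u)^\top\bar Ry. \tag{17}
$$

**Step 2: moment bounds.** Randomize $(u,\beta)$ and condition on $(X,W)$. By (5) and $\|\bar R\|_F=1$,
$$
\sum_i\mathbb E\,(\bar Ry)_i^2|B^\top D_iWu|^2+\mathbb E|\bar Ry|^2|\Gamma u|^2\le C\|\Xi\|S/p,
$$
$$
\sum_i|\bar Re_i|^2\,\mathbb E(u^\top\nabla G(x_i))^2+\mathbb E\Big(\sum_i\bar R_{ii}u^\top\nabla G(x_i)\Big)^2\le2\|\Omega'\|/p.
$$
For the remaining term, write $y=(u^\top\beta)Xu+y'$. Given $u$, the vector $y'$ is centered with covariance at most $2\Xi$. A singular value decomposition and (5) give $\mathbb E(u^\top Fu)^2\le C\|F\|_*^2/p^2$. Therefore
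$$
\mathbb E(u^\top W^\top D_iBy)^2\le C\|\Xi\|S/p+C(u^\top\beta)^2\|X\|^2\|B\|_*^2/p^2.
$$
Proposition B.3(iii) and the Gaussian tail of $\|X\|$ give $\mathbb E[\|X\|^2\|B\|_*^21_{S\le2\bar S}]\le Cn^2\log^2n$.

The Jacobian of $r$ vanishes when $S>2\bar S$. With $\delta_n^2=\bar S/n+(u^\top\beta)^2\log^2n$, we conclude that
$$
\mathbb E\|\nabla r\|_F^2\le C\delta_n^2,
$$
and that the last two terms of (17) are $O_P(\delta_n)$. These quantities are invariant, so the same bounds hold for the original $(u,\beta)$.

**Step 3: normal approximation.** Let $r_0$ be the expectation of $r$ over $z$. The Poincaré inequality and the second order Stein formula, applied to $r-r_0$, give
$$
\mathbb E|r-r_0|^2+\mathbb E(z^\top r-\operatorname{div}r-z^\top r_0)^2\le C\delta_n^2.
$$
Since $r_0$ is independent of $z$, we can write $z^\top r_0=|r_0|Z_n$ with $Z_n$ standard normal. By (17),
$$
|r|\,(u^\top T-Z_n)=O_P(\delta_n).
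$$
It remains to bound $|r|$ from below. Conditionally on $(X,W,G)$, Markov's inequality and a Gaussian integral over $\varepsilon$ give, for $s>0$,
$$
\mathbb P(|\bar Ry|\le s)\le e\,\mathbb E\,e^{-|\bar Ry|^2/s^2}\le e\det(I+2\theta_\varepsilon^2\bar R^2/s^2)^{-1/2}\le2s/\theta_\varepsilon.
$$
Thus $1/|r|=O_P(1)$, and the proposition follows. ∎

### C.9 Proof of Proposition B.7

Randomize $\beta$. Let $q_{n,a}$ and $b_{n,a}$ be given by the formulas of Definition 1, with $(\Lambda_a,\ell)$ replaced by $(nhs_a^2,nht)$. Then
$$
Q=\sum_aq_{n,a}u_au_a^\top,\qquad B=\sqrt{nh}\sum_{a\ge1}b_{n,a}v_au_a^\top.
$$
Propositions B.5(i) and B.3(i) show that $((nhs_a^2)^{-1})_{a\geq1}\Rightarrow(\Lambda_a^{-1})_{a\geq1}$ in $\ell_1$. Since $nht\to\ell$, we obtain
$$
(q_n,b_n)\Rightarrow(q,b)\ \text{ in }\ell_1\times\ell_2,\qquad S=O_P(n). \tag{18}
$$
When $\kappa<0$, continuity at $\ell=0$ is seen by writing $q_a\propto\ell/(\Lambda_a+\ell)$ for $a\geq1$ and $q_a\propto1$ for $a\le0$.

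For an $n\times d$ matrix $E$, define the bilinear map
$$
\mathcal B_E(B,Q)=W^\top\operatorname{diag}\big(E^\top(Q_{ii})_{i\le n}\big)B+W^\top(B\circ E^\top)Q.
$$
By (2), $\hat\beta=\mathcal My$ with $\mathcal M=X^\top Q+\mathcal B_{A'}(B,Q)$. If $\|W\|$ and the entries of $E$ are bounded, then
$$
\|\mathcal B_E(B,Q)\|_F\le C\|B\|_F\|Q\|_*,\qquad\|\mathcal B_E(B,Q)\|_*\le C\|B\|_*\|Q\|_*. \tag{19}
$$

**Step 1: replacing $\sigma'$ by its mean.** Let $E=A'-\gamma_1\mathbf 1\mathbf 1^\top$. We show that
$$
\|\mathcal B_E(B,Q)\|_F=o_P(\sqrt n). \tag{20}
$$
Given $W$, the rows of $E$ are iid with bounded entries. Hence
$$
\mathbb E\|E\|^4\le\mathbb E\|E^\top E\|_F^2\le Cn^3+Cn^4\,\mathbb E\big(\mathbb E[E_{11}E_{12}\mid W]\big)^2=o(n^4).
$$
The last step holds because the conditional law of the first two coordinates of $Wx_1$ tends to $N(0,I_2)$ in total variation, in probability.

By (18) and (19), it suffices to prove $\|\mathcal B_E(v_au_a^\top,u_{a'}u_{a'}^\top)\|_F=o_P(1)$ for fixed $a,a'$. Each of its two terms is bounded by an expression $C|v\circ E^\top(w\circ w')|$, where $v,w,w'$ are flat unit vectors by Proposition B.5(ii).

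For arbitrary vectors, this trilinear expression is at most $C|v||w||w'|$. By flatness, we may therefore assume that all three vectors have $\ell_4$ norm at most $Kn^{-1/4}$. The vector $f=E^\top(w\circ w')$ then satisfies $\|f\|_\infty\le C$ and $|f|\le K^2n^{-1/2}\|E\|=o_P(\sqrt n)$. Consequently
$$
|v\circ f|\le\|v\|_4\|f\|_4\le Kn^{-1/4}(\|f\|_\infty|f|)^{1/2}=o_P(1),
$$
which proves (20).

**Step 2: the norm of $\hat\beta$.** Since $\operatorname{tr}Q=1$, we have $\mathcal B_{\mathbf 1\mathbf 1^\top}(B,Q)=W^\top B(I+Q)$. By (5) and (20),
$$
\frac{\hat\beta}{\sqrt p}=\sum_aq_{n,a}(u_a^\top y)\frac{X^\top u_a}{\sqrt p}+\gamma_1\sqrt{\frac{nh}p}\sum_{a\ge1}b_{n,a}(1+q_{n,a})(u_a^\top y)\,W^\top v_a+o_P(1)
$$
in Euclidean norm. Also $L^2=\sum_aq_{n,a}^2(u_a^\top y)^2$. By (5) and (18), the terms with $a>m$ in these sums have a negligible total, in the sense of §C.7.

Proposition B.5(iii) gives $u_a^\top\Xi u_{a'}=\vartheta_n^21_{a=a'}+o_P(1)$, where $\vartheta_n^2=\bar\Xi$ is tight and at least $\theta_\varepsilon^2$. The randomized $\beta$ is a $N(0,|\beta|^2I/p)$ vector multiplied by $1+o_P(1)$. So any fixed finite family of the variables $u_a^\top y/\vartheta_n$ converges, conditionally on $(X,W)$ and in probability, to iid standard normals.

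By Proposition B.5(iv),
$$
\frac1{\vartheta_n^2}\Big(L^2,\frac{|\hat\beta|^2}p\Big)\Rightarrow\Big(\sum_aq_a^2\xi_a^2,\ \ (1-\omega)\sum_aq_a^2\xi_a^2+\frac{\gamma_1^2h(1-\omega)}\psi\sum_{a\ge1}b_a^2(1+q_a)^2\xi_a^2\Big).
$$
Equation (3) says that $\gamma_1^2h(1-\omega)/\psi=\omega$. Since $|\hat\beta-\beta|=|\hat\beta|+O(1)$, we obtain $1/L=O_P(1)$ and $\rho_n^2\Rightarrow1-\omega+\omega M_{\kappa,\ell}$.

**Step 3: the direction of $\beta$.** By (18), (19) and Proposition B.3(iii), $\|\mathcal M\|_*=O_P(\sqrt n\log n)$. Apply Cauchy–Schwarz to each term of a singular value decomposition of $\mathcal M$. This gives
$$
\mathbb E\big[\,|\beta^\top\mathcal My|\ \big|\ X,W\big]\le C\|\mathcal M\|_*\|\Xi\|^{1/2}/\sqrt p=O_P(\log n).
$$
Hence $\beta^\top T=(\beta^\top\hat\beta-|\beta|^2)/L=O_P(\log n)$. ∎
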